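# Factor Volatility Matrix Estimation from the Diagonal Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large volatility matrix estimators for non-synchronized data, including those based on structured matrix completion, start from some estimated co-volatilities. We show that stochastic volatility can make all of them unnecessary. Suppose that $r\ge2$ latent factors have constant and sufficiently diverse loadings, and that the idiosyncratic variances have an approximate factor structure of their own. Let $k$ be the number of directions in which the factor covariance matrix moves once the common idiosyncratic movements are regressed out. If $k\ge r+1$ and the directions are generic, the individual variances determine the factor co-volatility paths in a Lipschitz-stable way, up to signs and those common movements, for all loadings outside a null set. If $k\le r$ and the directions have no common null vector, identification fails. Under a sign condition and a level condition, and with loadings away from the null set, we estimate the factor volatility matrices themselves from univariate realized volatilities. When the number of periods is fixed and the idiosyncratic factor structure and the level condition are exact, the entrywise rate is $\sqrt{\log p}\,n_{\mathcal L}^{-1/4}$. Here $p$ is the number of assets, a fixed fraction of which are illiquid and trade $n_{\mathcal L}$ times per period. This rate cannot be improved even by using all trades and the path of the factors.

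**JEL classification:** C13, C38, C55, C58.

**Key words and phrases:** factor model, high-frequency data, identification, matrix completion, minimax rate, phase retrieval, stochastic volatility.

## 1 Introduction

Intraday prices make the variance of a single asset nearly observable, even under micro-structural noise (Zhang et al., 2005; Jacod et al., 2009). Co-volatility is more delicate, because different assets trade at different times. The usual remedies are to align the observations (Barndorff-Nielsen et al., 2011), to multiply overlapping returns (Hayashi and Yoshida, 2005), or to impute a synchronous panel (Kong et al., 2025). When there are many assets, the resulting matrix is often regularized through a factor model (Fan et al., 2013; Aït-Sahalia and Xiu, 2017).

Fan and Kim (2019) proposed to discard the least reliable entries. They treat the co-volatilities between illiquid assets as missing, and rebuild their factor part from the liquid–liquid and liquid–illiquid blocks by the structured completion of Cai et al. (2016). Their procedure still needs co-volatilities between every illiquid asset and the liquid ones.

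How much of the matrix can be treated as missing? We show that, under suitable conditions, everything off the diagonal can. One diagonal says nothing about dependence, but a sequence of diagonals does. Take two factors with covariance matrix $C_t$ in period $t$, and ignore idiosyncratic risk. The variance of an asset with loading $b$ is

$$b_1^2\,C_{11,t}+2b_1b_2\,C_{12,t}+b_2^2\,C_{22,t}.$$

Principal components of the panel of variances recover the coefficient vectors $x=(b_1^2,2b_1b_2,b_2^2)$ only up to an unknown $3\times3$ matrix. However, these vectors lie on one half of the cone $x_2^2=4x_1x_3$, and the cross-section reveals that half-cone. Its only linear automorphisms are changes of basis of the two factors, which do not affect co-volatilities. So the variances determine the co-volatilities, up to one sign per asset.

We develop this observation for any fixed number $r\ge2$ of factors, with an unknown space of covariance movements and unknown common factors in the idiosyncratic variances. There are three main results.

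1. Suppose that the space of movements is *rigid*, as almost every space of dimension at least $r+1$ is, and that the loadings are diverse. Then loadings outside a null set and their co-volatility paths are Lipschitz-stable functions of the variances, up to two unavoidable ambiguities (Theorem 4.1).
2. Identification fails for every space of dimension at most $r$ without a common null vector (Theorem 4.2).
3. Under conditions that remove the two ambiguities, the factor volatility matrices are estimated from univariate realized volatilities (Theorem 4.3). Suppose that the number of periods is fixed, that the idiosyncratic factor structure and the level condition are exact, and that a fixed fraction of the assets is illiquid. Then the rate is minimax among all estimators, including those that use cross-asset information (Theorem 4.4).

We need no sparsity of the idiosyncratic covariances and no independence of the noises across assets. In exchange, we assume more than Fan and Kim (2019) about the dynamics of volatility and the dispersion of loadings. We estimate only the factor part of the matrix, since the diagonal does not determine idiosyncratic covariances.

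Several earlier ideas are related. Panels of variances are known to have a factor structure (Barigozzi and Hallin, 2016; Herskovic et al., 2016). Sentana and Fiorentini (2001) use heteroskedasticity to identify the rotation of factors from full covariance matrices. The closest goal appears in work on options, where covariances are inferred from implied variances through a one-factor model (Kempf et al., 2015) or with the help of historical correlations (Buss and Vilkov, 2012).

Following a linear factorization by a nonlinear constraint goes back to McDonald (1962); see also Tomasi and Kanade (1992). If the factor covariances were known, recovering one loading would be generalized phase retrieval (Wang and Xu, 2019; Huang et al., 2021). With both sides unknown, the problem is a constrained positive semi-definite factorization. Lahat et al. (2021) give algorithms for such factorizations, and Dawson et al. (2024) study uniqueness in size two. To our knowledge, identification of multi-factor co-volatilities from variances alone, and rates for it, have not been established.

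Section 2 gives the model and Section 3 the univariate input. Section 4 presents the estimator and the main results. All proofs are in Section 5.

## 2 Model set-up

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For a path $x\in\mathbb R^T$, let $\|x\|_T=|x|/\sqrt T$. For a polynomial map, $\|\cdot\|$ is the Euclidean norm of its coefficients, with coefficients in $\mathbb R^T$ measured by $\|\cdot\|_T$. The constant $\kappa\ge1$ is fixed. Positive constants $c,C$ may change between occurrences, and never depend on the numbers of assets, periods or trades.

The log-prices of $p$ assets follow

$$dX(\tau)=\mu(\tau)d\tau+B\,dF(\tau)+\sigma^\top(\tau)dW_\tau,\qquad F(\tau)=\int_0^\tau\vartheta^\top dW^*,\qquad 0\le\tau\le T.$$

Here $W$ and $W^*$ are independent Brownian motions for a filtration $(\mathcal F_\tau)$, and the coefficients are progressively measurable. The nonrandom $p\times r$ matrix $B$ has rows $b_i^\top$, and $r\ge2$. Period $t$ is $(t-1,t]$, which may represent a day or a part of a day. Its integrated volatility matrix is

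$$\Gamma_t=\Theta_t+\Sigma_t,\qquad \Theta_t=BC_tB^\top,\qquad C_t=\int_{t-1}^t\vartheta^\top\vartheta\,d\tau,\qquad\Sigma_t=\int_{t-1}^t\sigma^\top\sigma\,d\tau .$$

Our targets are the paths $\Theta_{ij}=(\Theta_{ij,t})_{t\le T}$.

Unrestricted idiosyncratic variances could explain any diagonal. We therefore write

$$\Sigma_{ii,t}=a_i^\top g_t+u_{it},\qquad C_t=\sum_{l=1}^kf_{lt}S_l+\sum_{l=1}^sg_{lt}R_l. \tag{2.1}$$

The vector $g_t\in\mathbb R^s$ contains the common factors of the idiosyncratic variances, the $a_i$ are nonrandom, and $u_{it}$ is a remainder. Constant idiosyncratic variances correspond to $s=1$, $g_t=1$ and $u=0$.

The second identity in (2.1) is the regression of $C_t$ on $g_t$, with symmetric coefficients $R_l$. The symmetric matrices $S_1,\dots,S_k$ form a basis of the span $\mathcal S$ of its residuals. We take this basis to be fixed. The dimensions $r,k,s$ are fixed and known, and everything else in (2.1) is unknown.

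Put $m=k+s$ and $h_t=(f_t^\top,g_t^\top)^\top\in\mathbb R^m$. Let $\mathcal G\subset\mathbb R^T$ be spanned by the $s$ coordinate paths of $g_t$. Define

$$\mathbf S(b,b')=(b^\top S_lb')_{l\le k},\qquad\mathbf S(b)=\mathbf S(b,b),$$

and define $\mathbf R$ in the same way. Then

$$\Gamma_{ii,t}=h_t^\top\Psi(b_i,a_i)+u_{it},\qquad\Psi(b,a)=\big(\mathbf S(b),\ a+\mathbf R(b)\big). \tag{2.2}$$

At each trade of asset $i$ we observe $Y_i=X_i+\epsilon_i$. The assets are divided into a liquid set $\mathcal H$ of size $p_1$ and an illiquid set $\mathcal L$ of size $p_2$. The upper bounds allow $\mathcal L$ to be empty.

## 3 Volatility estimation

Each asset is processed separately.

**Definition 1** (Jacod et al., 2009). Let $\tau_0<\dots<\tau_{n_i}$ be the trading times of asset $i$ in period $t$, and let $\Delta_jY=Y_i(\tau_j)-Y_i(\tau_{j-1})$. Put $K=\lceil\sqrt{n_i}\rceil$ and $w_l=\{l\wedge(K-l)\}/K$. The pre-averaging realized volatility is

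$$\widehat\Gamma_{ii,t}=\frac1\psi\sum_{j=0}^{n_i-K}\big(\bar Y_j^2-\varsigma\widehat\eta\big),\qquad\bar Y_j=\sum_{l=1}^{K-1}w_l\Delta_{j+l}Y,\qquad\widehat\eta=\frac1{2n_i}\sum_{j=1}^{n_i}(\Delta_jY)^2,$$

where $\psi=\sum_{l=1}^Kw_l^2$ and $\varsigma=\sum_{l=1}^K(w_l-w_{l-1})^2$.

**Assumption 1.** For each asset $i$:

(a) The drift $|\mu_i|$ and the spot variance $\gamma_{ii}$ of $X_i$ are at most $\kappa$.

(b) The noises are i.i.d. over trades and independent of $\mathcal F_T$. They have mean zero, variance $\eta_i$, and $E\exp(\epsilon_i^2/\kappa)\le2$.

(c) Each period contains $n_i+1\ge3$ nonrandom trading times, which cut it into intervals of length at most $\kappa/n_i$.

**Proposition 3.1.** *Let Assumption 1 hold, let $1\le L\le\sqrt{n_i}$, and put $e_{it}=\widehat\Gamma_{ii,t}-\Gamma_{ii,t}$.*

*(a) For each $t$, with probability at least $1-4e^{-2L}$, we have $|e_{it}|\le C\sqrt L\,n_i^{-1/4}$.*

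*(b) If $\mu=0$ and $v\in\mathbb R^T$ is an $\mathcal F_0$-measurable unit vector, then with probability at least $1-4e^{-2L}$,*

$$\Big|\sum_tv_te_{it}\Big|\le C\big(\sqrt L\,n_i^{-1/4}+\sqrt{T/n_i}\big).$$

Part (a) is essentially Theorem 1 of Kim and Wang (2016). We include a proof because we also need part (b).

## 4 Large volatility matrix estimation

### 4.1 Rigid covariance movements

We extend $\mathbf S$ to complex vectors by the same formula, without conjugation.

**Definition 2.** The space $\mathcal S$ is *rigid* if:

(R1) $\mathbf S(b)\ne0$ for every nonzero $b\in\mathbb C^r$;

(R2) for every $b$ outside a proper algebraic subset of $\mathbb C^r$, the only complex solutions of $\mathbf S(b')=\mathbf S(b)$ are $b'=\pm b$.

The conditioning of a real loading $b$ is measured by

$$\omega(b)=\inf_{b'\in\mathbb R^r\setminus\{\pm b\}}\frac{|\mathbf S(b')-\mathbf S(b)|}{|b'-b|\wedge|b'+b|}.$$

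**Proposition 4.1.**

*(a) If $r+1\le k\le r(r+1)/2$, almost every $(S_1,\dots,S_k)$ spans a rigid space. If also $k\ge2r-1$, then for almost every choice there is $c>0$ such that $\omega(b)\ge c|b|$ for all $b$.*

*(b) Suppose that $\mathcal S$ contains all diagonal matrices. Join two factors when the corresponding entry of some member of $\mathcal S$ is nonzero. Then $\mathcal S$ is rigid if and only if this graph is connected.*

*(c) If $\mathcal S$ is rigid, then $\omega(b)>0$ for almost every real $b$. Moreover, the complex $b$ for which $y\mapsto\mathbf S(b,y)$ is not injective form an algebraic set of dimension at most $r-2$.*

**Remark 1.** Stochastic correlation is not required. Let the factors have volatilities $\nu_l(\tau)$ and constant correlations $\varrho_{ll'}$. Suppose that the paths $\int_{t-1}^t\nu_l\nu_{l'}\,d\tau$, for $l\le l'$ with $\varrho_{ll'}\neq0$, are linearly independent modulo $\mathcal G$. By (b), $\mathcal S$ is then rigid exactly when the correlation graph is connected.

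The counts $r+1$ and $2r-1$, and the dimension argument behind them, come from phase retrieval with known $S_l$ (Wang and Xu, 2019; Huang et al., 2021). The new point below is that the $S_l$, $f_t$ and $g_t$ need not be known.

### 4.2 Loading and co-volatility path estimation

Let $y_i=(\widehat\Gamma_{ii,t})_{t\le T}$, and fix constants $M_1$ and $M_2$.

**Step 1.** Let $\widehat P$ be the projection onto the first $m$ right singular vectors of the matrix with rows $y_i^\top$, $i\in\mathcal H$. Put $\widehat z_i=\widehat Py_i$ for every asset.

**Step 2.** Obtain $\widehat Q$ and $\widehat G$ by minimizing

$$\sum_{i\in\mathcal H}\|\widehat z_i-Q(\beta_i)-G\alpha_i\|_T^2 .$$

Here $Q$ is a homogeneous quadratic map on $\mathbb R^r$ and $G$ is a linear map on $\mathbb R^s$, both with values in the range of $\widehat P$. The minimum is over $Q,G,\beta_i,\alpha_i$, each of norm at most $M_1$.

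**Step 3.** For every asset, let $(\widehat b_i,\widehat a_i)$ minimize $\|\widehat z_i-\widehat Q(\beta)-\widehat G\alpha\|_T$ over $|\beta|,|\alpha|\le M_2$. Define

$$\widetilde\Theta_{ij}=\tfrac14\big\{\widehat Q(\widehat b_i+\widehat b_j)-\widehat Q(\widehat b_i-\widehat b_j)\big\}.$$

**Assumption 2.**

(a) $\mathcal S$ is rigid.

(b) The eigenvalues of $T^{-1}\sum_th_th_t^\top$ lie in $[1/\kappa,\kappa]$, and $|b_i|,|a_i|,\|R_l\|_2\le\kappa$.

(c) Every real polynomial $q$ of degree at most $D$ satisfies $p_1^{-1}\sum_{i\in\mathcal H}q(b_i,a_i)^2\ge\|q\|^2/\kappa$. The integer $D\ge2$ depends only on $\mathcal S$ and $s$, and is specified before Lemma 5.1.

**Remark 2.** Condition (c) is a polynomial version of pervasiveness. For suitable $\kappa$, it holds with probability tending to one when the $(b_i,a_i)$ are i.i.d. from a boundedly supported density. It also holds, for some $\kappa$, for a generic fixed set of $\binom{D+r+s}{D}$ assets. So $p_1$ need not diverge.

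Let $P$ be the projection onto the span of the coordinate paths of $h_t$. Put $\xi_i=(e_{it}+u_{it})_{t\le T}$, and let $\Xi$ have rows $\xi_i^\top$, $i\in\mathcal H$. Define

$$\delta_0=\frac{\|\Xi\|_2}{\sqrt{p_1T}},\qquad\delta_i=\delta_0(1+\|\xi_i\|_T)+\|P\xi_i\|_T .$$

The next theorem is deterministic and allows any input estimators $\widehat\Gamma_{ii,t}$.

**Theorem 4.1.** *Let Assumption 2 hold. Take $M_1$, and then $M_2$, sufficiently large. There are constants $c,C$, depending only on $\mathbf S,s,\kappa,M_1,M_2$, with the following property. If $\delta_0\le c$, there exist signs $\zeta_i\in\{-1,1\}$ and a matrix $H$ with $\|H\|_2,\|H^{-1}\|_2\le C$ such that, for all assets $i,j$ with $\omega(b_i),\omega(b_j)>0$,*

$$|\zeta_iH\widehat b_i-b_i|\le C\frac{\delta_i}{\omega(b_i)}, \tag{4.1}$$

$$\min_{g\in\mathcal G}\|\zeta_i\zeta_j\widetilde\Theta_{ij}-\Theta_{ij}-g\|_T\le C\Big\{\frac{\delta_i}{\omega(b_i)}+\frac{\delta_j}{\omega(b_j)}\Big\}. \tag{4.2}$$

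**Remark 3.** Both ambiguities in (4.2) are intrinsic. Reversing the sign of $b_i$ does not change any variance. Neither does replacing $R_l$ by $R_l+A$ and every $a_{il}$ by $a_{il}-b_i^\top Ab_i$. With constant idiosyncratic variances and exact inputs, (4.2) recovers the changes $\Theta_{ij,t}-\Theta_{ij,t'}$ exactly, up to the signs.

The theorem also applies to option-implied variances whenever they satisfy (2.2) and Assumption 2.

The dimension $r+1$ in Proposition 4.1(a) cannot be lowered.

**Theorem 4.2.** *Let $k\le r$, and suppose that $S_1,\dots,S_k$ have no common nonzero null vector. Almost every point of $\mathbb R^r$ is the center of an open ball $U$ with the following property. There are symmetric $S'_1,\dots,S'_k$ arbitrarily close to $S_1,\dots,S_k$, and an analytic map $\varphi:U\to\mathbb R^r$ arbitrarily close to the identity, such that*

$$\mathbf S'(\varphi(b))=\mathbf S(b)\quad\text{for all }b\in U,$$

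$$\mathbf S'(\varphi(b),\varphi(b'))\ne\pm\mathbf S(b,b')\quad\text{for almost all }(b,b')\in U^2 .$$

**Remark 4.** Let the loadings lie in $U$, and replace $(S_l,b_i,a_i)$ by

$$\big(S_l',\ \varphi(b_i),\ a_i+\mathbf R(b_i)-\mathbf R(\varphi(b_i))\big).$$

By (2.2), every variance is unchanged. The new matrices remain positive definite if $h_t$ is bounded and $C_t,\Sigma_t$ are uniformly positive definite. Under Assumption 2(b), the path $\Theta_{ij}$ moves, modulo signs and $\mathcal G$, by at least

$$\kappa^{-1/2}\min_\pm|\mathbf S'(\varphi(b_i),\varphi(b_j))\mp\mathbf S(b_i,b_j)|.$$

This amount does not depend on $p$ or $T$. Uncorrelated factors with freely moving variances have $k=r$, so they fall exactly one direction short.

### 4.3 Low-rank volatility matrix estimation

We now remove the two ambiguities. Let $\chi_i$ list the distinct entries of $b_ib_i^\top$, and let $\operatorname{Cov}_{\mathcal A}$ denote the empirical covariance over a set $\mathcal A$ of assets.

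**Assumption 3.**

(a) $\omega(b_i)\ge1/\kappa$ for all $i$.

(b) (Sign condition) Asset 1 belongs to $\mathcal H$, and $T^{-1}\sum_t\Theta_{i1,t}\ge1/\kappa$ for all $i$.

(c) (Level condition) For a known set $\mathcal A\subset\mathcal H$, we have $\operatorname{Cov}_{\mathcal A}(\chi,\chi)\succeq I/\kappa$ and $\|\operatorname{Cov}_{\mathcal A}(\chi,a)\|_2\le\rho$.

(d) For some $\sigma_u\in[0,\kappa]$ and all real arrays $(x_{it})$,

$$E\Big[\exp\Big(\sum_{i,t}x_{it}u_{it}\Big)\,\Big|\,h_1,\dots,h_T\Big]\le\exp\Big(\frac{\sigma_u^2}2\sum_{i,t}x_{it}^2\Big).$$

**Remark 5.** Condition (b) asks for positive exposure to a reference asset, such as a market fund. In (c), $\rho=0$ if $\mathcal A$ consists of funds without idiosyncratic risk, and $r(r+1)/2+1$ of them in general position suffice. With single stocks only, one may take $\mathcal A=\mathcal H$. Then $\rho=O_P(p_1^{-1/2})$ if the loadings are i.i.d. with $a_i$ independent of $b_i$. Condition (d) permits weak serial and cross-sectional dependence.

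**Step 4.** For each $t$, minimize $\sum_{i\in\mathcal A}(\widehat z_{it}-x-\widehat b_i^\top A\widehat b_i)^2$ over real $x$ and symmetric $A$. Let $\widehat C_t$ be the positive semi-definite part of the minimizing $A$.

**Step 5.** Reverse the sign of $\widehat b_i$ if $\sum_t\widehat b_i^\top\widehat C_t\widehat b_1<0$. Set $\widehat\Theta_{ij,t}=\widehat b_i^\top\widehat C_t\widehat b_j$.

Each $\widehat\Theta_t$ is positive semi-definite and has rank at most $r$. Put $L=\log(pT)$ and $n=\min_{i\in\mathcal H}n_i$, and define

$$\varpi_0=\frac{\sqrt L}{n^{1/4}}+\sigma_u\Big(\sqrt{\frac LT}+\frac1{\sqrt{p_1}}\Big)+\rho,\qquad\varpi_i=\frac{\sqrt L}{n_i^{1/4}}.$$

**Theorem 4.3.** *Let Assumptions 1–3 hold, the pathwise conditions almost surely, and take $M_1,M_2$ as in Theorem 4.1. Suppose that $L\le\min_i\sqrt{n_i}$ and that $\max_{0\le i\le p}\varpi_i$ is below a small constant. Then, with probability at least $1-C/p$,*

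$$\|\widehat\Theta_{ij}-\Theta_{ij}\|_T\le C(\varpi_0+\varpi_i+\varpi_j)\qquad\text{for all }i,j. \tag{4.3}$$

*If $\mu=0$ and $h_1,\dots,h_T$ are $\mathcal F_0$-measurable, the same statement holds with*

$$\varpi_i=\sqrt{L/T}\;n_i^{-1/4}+n_i^{-1/2},\qquad i\ge1. \tag{4.4}$$

The first statement allows leverage effects. The second covers common volatility factors that are independent of the Brownian motions driving prices.

### 4.4 Lower bounds

Fix a model that satisfies Assumptions 1–3 and has the following properties:

- $p_2\ge2$, $X(0)=0$, $\mu=0$ and $u=0$.
- The coefficients $\vartheta$ and $\sigma$ are nonrandom, and $\sigma$ is diagonal.
- The noises are Gaussian and independent across assets.
- The $\eta_i$ and the eigenvalues of $\vartheta^\top\vartheta$ and $\sigma^\top\sigma$ are at least $1/\kappa$.

Consider all models that share its dimensions, $\mathbf S$, $\mathcal H$, $\mathcal A$ and trading times, and have $\mu=0$ and nonrandom $h_t$. Let $\mathcal P(\sigma_u)$ consist of those that satisfy Assumptions 1–3 with $4\kappa$, the same $\rho$, and $\sigma_u$. Write $\ell=\max_{i,j}\|\widehat\Theta_{ij}-\Theta_{ij}\|_T$ for the loss of an arbitrary estimator.

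**Theorem 4.4.**

*(a) Suppose that $n_i\le n_{\mathcal L}$ for $i\in\mathcal L$ and that $\log p_2\le T\sqrt{n_{\mathcal L}}$. Every estimator based on all trades and the entire path of $F$ satisfies*

$$\sup_{\mathcal P(0)}\Pr\Big\{\ell\ge c\sqrt{\log p_2/T}\;n_{\mathcal L}^{-1/4}\Big\}\ge c.$$

*(b) Let $0<\sigma_u\le1/\kappa$. Every estimator based on the exact diagonals $(\Gamma_{ii,t})$ satisfies*

$$\sup_{\mathcal P(\sigma_u)}\Pr\big\{\ell\ge c\,\sigma_u(T^{-1/2}+p^{-1/2})\big\}\ge c.$$

**Remark 6.** Consider the regime of Fan and Kim (2019), where $p_1\asymp p_2$ and illiquid assets have $n_i\asymp n^a$ trades with $a<1$. Their entrywise rate is $\sqrt{\log p}\,n^{-a/4}$ plus a sparsity term, and it uses two blocks of co-volatilities.

When $\sigma_u=\rho=0$ and $T$ is fixed, (4.3) gives $\sqrt{\log p}\,n^{-a/4}$ in every period from the diagonal alone. In the setting of (4.4), the rate for $\ell$ improves to $\sqrt{\log p/T}\,n^{-a/4}$ as long as $T\le p\wedge n^{\{a\wedge(1-a)\}/2}$. By Theorem 4.4(a), both rates are minimax. By Theorem 4.4(b), the terms involving $\sigma_u$ are necessary up to $\sqrt L$ for estimation from exact diagonals.

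**Remark 7.** The pair $(Q,G)$ in Step 2 has fixed dimension, and given this pair the criterion separates over assets. The proof uses only the values of the criteria in Steps 2 and 3. A grid search of mesh $\theta$ therefore costs $p\,\theta^{-C}$ operations and adds $C\theta$ to $\delta_0$. The exponent is large, and the constants in Theorem 4.1 come from compactness. We make no claim about finite-sample performance.

## 5 Proofs

We use the following standard facts over $\mathbb C$ (Harris, 1992). Polynomial images of constructible sets are constructible, and their dimensions obey the fiber dimension theorem. A dominant, generically injective morphism of irreducible varieties has a rational inverse.

We also use the two Riemann extension theorems (Grauert and Remmert, 1984, Chapter 7). A holomorphic function extends across a proper algebraic subset if it is locally bounded there, or if the subset has codimension at least two.

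**Proof of Proposition 3.1.** Write $n=n_i$ in this proof, and first let $\mu=0$. In period $t$, put

$$V_{tj}=\bar Y_j^2-\sum_lw_l^2\int_{\tau_{j+l-1}}^{\tau_{j+l}}\gamma_{ii}\,d\tau-\varsigma\eta_i .$$

Condition on $\mathcal F_{\tau_j}$ and on the noises of asset $i$ before $\tau_j$. Then $V_{tj}$ is centered, and $\bar Y_j$ is sub-Gaussian with variance proxy $Cn^{-1/2}$. Hence the conditional expectation of $\exp(\lambda V_{tj})$ is at most $\exp(C\lambda^2/n)$ for $|\lambda|\le c\sqrt n$.

Within each residue class of $j$ modulo $K$, the windows are disjoint, and there are at most $\sqrt n$ of them per period. Condition successively within each class, and apply Jensen's inequality over the $K$ classes. Since $\psi\asymp K$,

$$E\exp\Big(\frac\lambda\psi\sum_{t,j}v_tV_{tj}\Big)\le\exp(C\lambda^2n^{-1/2}),\qquad|\lambda|\le c\sqrt n .$$

Taking $\lambda=\pm c\sqrt L\,n^{1/4}$ shows that $|\psi^{-1}\sum v_tV_{tj}|\le C\sqrt L\,n^{-1/4}$, except with probability $2e^{-2L}$.

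The same argument, with two residue classes, gives this bound for

$$\frac1{2n}\sum_{t,j}v_t\Big\{(\Delta_jY)^2-\int_{\tau_{j-1}}^{\tau_j}\gamma_{ii}\,d\tau-2\eta_i\Big\}.$$

The coefficient of $\widehat\eta$ in $\widehat\Gamma_{ii,t}$ is bounded. The integrals in $\psi^{-1}\sum_jV_{tj}$ weight $\gamma_{ii}$ by a number in $[0,1]$, which equals one outside a set of length $Cn^{-1/2}$. So the remaining error is at most $Cn^{-1/2}$ per period. This proves (b), and a coordinate vector $v$ gives (a) when $\mu=0$.

A bounded drift adds $O(n^{-1/2})$ to each $\bar Y_j$ and $O(n^{-1})$ to each $\Delta_jY$. On the event just obtained, the driftless versions of $\psi^{-1}\sum_j\bar Y_j^2$ and $\widehat\eta$ are bounded. By the Cauchy–Schwarz inequality, the drift changes the estimator by at most $Cn^{-1/4}$. ■

**Proof of Proposition 4.1.** Under (R1), homogeneity gives

$$|\mathbf S(b)|\ge c|b|^2,\qquad b\in\mathbb C^r. \tag{5.1}$$

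The fibers of $\mathbf S$ are thus compact affine algebraic sets, and so are finite. Let

$$Z=\{(x,y)\in\mathbb C^{2r}:x\ne0,\ y\ne0,\ \mathbf S(x,y)=0\}.$$

Since $\mathbf S(x+y)-\mathbf S(x-y)=4\mathbf S(x,y)$, the map $(x,y)\mapsto x+y$ has finite fibers on $Z$. Its image consists of those $b$ for which $\mathbf S(b')=\mathbf S(b)$ has a solution other than $\pm b$. Therefore, under (R1), condition (R2) is equivalent to $\dim Z\le r-1$.

(a) For fixed nonzero $x,y$, the equation $\mathbf S(x,y)=0$ imposes $k$ independent linear conditions on $(S_1,\dots,S_k)$. By the fiber dimension theorem, $\dim Z\le2r-k\le r-1$ outside a proper algebraic set of tuples. The real points of that set have measure zero. The same count, with $x=y$ ranging over projective space of dimension $r-1<k$, gives (R1).

If $Z$ is nonempty, it has dimension at least two, since $x$ and $y$ can be scaled separately. For generic tuples with $k\ge2r-1$ it is therefore empty, and $|\mathbf S(x,y)|\ge c|x||y|$. Now use $\mathbf S(b')-\mathbf S(b)=\mathbf S(b'-b,b'+b)$ and $|b'-b|\vee|b'+b|\ge|b|$.

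(b) The diagonal matrices give (R1). They also force any solution in (R2) to be $b'=Eb$, with $E$ a diagonal matrix of signs. For generic $b$, this is a solution exactly when $ESE=S$ for all $S\in\mathcal S$. That holds exactly when the signs are constant on each component of the graph.

(c) The set in question is defined by minors. Apart from the origin, it is the projection of $Z$ onto its first coordinate. This projection has fibers of dimension at least one, so the set has dimension at most $r-2$.

Take a real $b$ outside this set and outside the exceptional set in (R2). The ratio defining $\omega(b)$ is continuous and positive away from $\pm b$. It has positive lower limits at $\pm b$, and it diverges at infinity by (5.1). Thus $\omega(b)>0$. ■

We next prepare the main lemma. Let $\mathcal S$ be rigid. By (5.1), the constructible set $\mathcal X=\mathbf S(\mathbb C^r)$ is closed, so it is an irreducible variety of dimension $r$. Its ideal is invariant under conjugation. Choose finitely many real generators of this ideal, and let $D_0$ bound their degrees.

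By (R2), the map $bb^\top\mapsto\mathbf S(b)$ has a rational inverse. Hence there are a polynomial $\Delta$ and a polynomial matrix $\mathbf N$ such that

$$\Delta(\mathbf S(b))\,bb^\top=\mathbf N(\mathbf S(b)),\qquad\Delta\circ\mathbf S\not\equiv0. \tag{5.2}$$

Put $N=r+s$, and choose an integer $E\ge D_0$ with

$$\binom{E+N}N>\binom{2E+N}N-\binom{2E-2D_0+N}N. \tag{5.3}$$

This is possible because the left side has order $E^N$ and the right side is $O(E^{N-1})$. The degree in Assumption 2(c) is

$$D=\max(2E,\ 2\deg\Delta+2).$$

Subscripts 1 and 2 on a map into $\mathbb R^m$ denote its first $k$ and last $s$ coordinates.

**Lemma 5.1.** *Let Assumption 2 hold, and fix $M$. There are constants $c,C$ with the following property. Let $\Phi(w)=Q(\beta)+G\alpha$, where $w=(\beta,\alpha)$, map $\mathbb R^N$ to $\mathbb R^m$, with $Q$ homogeneous quadratic and $\|\Phi\|\le M$. Suppose that points $w_i$ of norm at most $M$ satisfy*

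$$\varepsilon^2:=\frac1{p_1}\sum_{i\in\mathcal H}|\Phi(w_i)-\Psi(b_i,a_i)|^2\le c.$$

*Then $G_2$ is invertible, and there is an invertible real matrix $H$ such that*

$$\|H\|_2,\ \|H^{-1}\|_2,\ \|G_2^{-1}\|_2\le C,\qquad\|\Phi_1-\mathbf S\circ H\|\le C\varepsilon,$$

*where $(\mathbf S\circ H)(w)=\mathbf S(H\beta)$.*

**Proof.** Otherwise there is a sequence of instances, indexed by $\nu$, with $\varepsilon_\nu\to0$ and for which the conclusion fails with $C=\nu$. Along a subsequence, $\mathbf R^\nu\to\mathbf R$ and $\Phi^\nu\to\Phi$. We may also assume that the empirical laws of $(b_i,a_i,w_i)$ converge weakly to a compactly supported law $\pi$.

On the support of $\pi$ we have $\Phi(w)=\Psi(b,a)$. By Assumption 2(c), no nonzero polynomial in $(b,a)$ of degree at most $D$ vanishes on this support. Taking real and imaginary parts extends this to complex polynomials.

*Part 1: no nonzero polynomial in $w$ of degree at most $2D_0$ vanishes on the support.* By Proposition 4.1(c), some $r$ coordinates of $\mathbf S$ have a Jacobian determinant that is not identically zero. Let $\Pi$ retain these coordinates and the last $s$ coordinates of $\mathbb R^m$. The Jacobian of $\Pi\Psi:\mathbb R^N\to\mathbb R^N$ is block triangular and is nonsingular somewhere. So $q\circ\Pi\Psi\not\equiv0$ for every nonzero polynomial $q$.

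Suppose that a nonzero polynomial $q_0(w)$ of degree at most $2D_0$ vanishes on the support. The polynomials of degree at most $2E$, modulo multiples of $q_0$, form a space whose dimension is at most the right side of (5.3). Hence there is a nonzero $q$ of degree at most $E$ such that $q_0$ divides $q\circ\Pi\Phi$. Then $q\circ\Pi\Psi$ is nonzero, has degree at most $D$, and vanishes on the support. This is a contradiction.

*Part 2: identification of the limit.* For each generator $q$ of the ideal of $\mathcal X$, the polynomial $q\circ\Phi_1$ vanishes on the support. By Part 1 it vanishes identically. Thus $\Phi_1(\mathbb C^N)\subset\mathcal X$.

Let $\Omega$ be the part of the support where $\Delta(\mathbf S(b))\ne0$. Since $D\ge2\deg\Delta+2$,

$$\text{no nonzero polynomial in $(b,a)$ of degree at most 2 vanishes on }\Omega. \tag{5.4}$$

In particular, $\Omega$ is nonempty and $\Delta\circ\Phi_1\not\equiv0$. Define the rational matrix

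$$\Lambda(w)=\mathbf N(\Phi_1(w))/\Delta(\Phi_1(w)).$$

Where the denominator is nonzero, write $\Phi_1(w)=\mathbf S(b)$ with $b\in\mathbb C^r$. By (5.2), $\Lambda(w)=bb^\top$. By (5.1),

$$\|\Lambda(w)\|_2\le C|\Phi_1(w)|\le C(|\beta|^2+|\alpha|).$$

Hence $\Lambda$ extends to an entire function obeying the same bound. Give the coordinates of $\beta$ weight one and those of $\alpha$ weight two. Liouville's theorem, applied to $\lambda\mapsto\lambda^{-2}\Lambda(\lambda\beta,\lambda^2\alpha)$, shows that $\Lambda$ is a homogeneous polynomial of weight two.

The matrix $\Lambda$ is symmetric, has rank at most one, and equals $bb^\top$ on $\Omega$. By (5.4), the vectors $b$ occurring in $\Omega$ span $\mathbb R^r$, so $\Lambda\not\equiv0$. Choose a polynomial vector $v$ whose entries have no common factor and which spans the columns of $\Lambda$ over the rational functions. By symmetry, $\Lambda=\phi\,vv^\top$ for a rational $\phi$. The entries of $vv^\top$ have no common factor, so $\phi$ is a polynomial.

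Factors of a weighted homogeneous polynomial are weighted homogeneous. Therefore either $v$ is constant, or $\phi$ is constant and $v$ is linear in $\beta$. The first case is impossible because the vectors $b$ span $\mathbb R^r$ and $r\ge2$. Thus $\Lambda(w)=(H\beta)(H\beta)^\top$ for a complex matrix $H$.

On $\Omega$ we have $H\beta=\pm b$ with $\beta$ and $b$ real. The spanning property shows that $H$ is invertible and real. Taking traces against the $S_l$ gives $\Phi_1=\mathbf S\circ H$.

Finally, suppose that $x^\top G_2=0$ for some $x\ne0$. Then $x^\top\{a+\mathbf R(b)-Q_2(H^{-1}b)\}$ vanishes on $\Omega$, contrary to (5.4). So $G_2$ is invertible.

*Part 3: the linear rate.* Let $H_\nu$ minimize $\|\Phi_1^\nu-\mathbf S\circ H'\|$ over real matrices $H'$, and let $d_\nu$ be the minimum. By (5.1), minimizers exist and are bounded. By Part 2, $d_\nu\to0$. Along a subsequence, $H_\nu\to H_*$ with $\mathbf S\circ H_*=\mathbf S\circ H$, and $H_*$ is invertible by (R1).

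The three matrix bounds of the lemma therefore hold with a fixed constant for large $\nu$. Since the conclusion fails, we must have $d_\nu>\nu\varepsilon_\nu$. Along a further subsequence,

$$(\Phi^\nu_1-\mathbf S\circ H_\nu)/d_\nu\to\dot\Phi,\qquad\|\dot\Phi\|=1.$$

By the first-order condition for $H_\nu$, the map $\dot\Phi$ is orthogonal to $w\mapsto\mathbf S(H_*\beta,A\beta)$ for every real matrix $A$.

By Part 1, the empirical Gram matrices of the monomials in $w_i$ of degree at most $2D_0$ have a positive definite limit. For each generator $q$ we have $q(\mathbf S(b_i))=0$. Hence, for large $\nu$,

$$\|q\circ\Phi_1^\nu\|^2\le\frac C{p_1}\sum_{i\in\mathcal H}q(\Phi^\nu_1(w_i))^2\le C\varepsilon_\nu^2 .$$

Also $q\circ\mathbf S\circ H_\nu\equiv0$. Dividing $q\circ\Phi_1^\nu$ by $d_\nu$ and taking the limit gives the polynomial identity

$$\nabla q(\mathbf S(H_*\beta))^\top\dot\Phi(w)=0 .$$

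For generic complex $b$, the point $\mathbf S(b)$ is a smooth point of $\mathcal X$, and $\mathbf S(b,\cdot)$ is injective. The common kernel of the gradients of the generators then has dimension $r$, and so equals the range of $\mathbf S(b,\cdot)$. Thus the equation

$$\dot\Phi(w)=\mathbf S(H_*\beta,v(w))$$

has a unique solution $v(w)$ for generic $w$. By continuity of minors, it has one wherever $\mathbf S(H_*\beta,\cdot)$ is injective. Cramer's rule shows that $v$ is holomorphic there.

By Proposition 4.1(c), the excluded set has codimension at least two. Hence $v$ extends to an entire function. Uniqueness gives $v(\lambda\beta,\lambda^2\alpha)=\lambda v(\beta,\alpha)$, so $v(w)=A\beta$ for some matrix $A$. Since $\dot\Phi$ has real coefficients, we may replace $A$ by its real part. Then $\dot\Phi$ is orthogonal to itself, which contradicts $\|\dot\Phi\|=1$. ■

**Proof of Theorem 4.1.** Define $J:\mathbb R^m\to(\mathbb R^T,\|\cdot\|_T)$ by $Jx=(h_t^\top x)_t$. Its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Put $x_i=\Psi(b_i,a_i)$ and $z_i=Jx_i$, so that $y_i=z_i+\xi_i$.

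The $S_l$ are linearly independent and the $R_l$ are bounded, so $\|x^\top\Psi\|\ge c|x|$ for all $x\in\mathbb R^m$. Let $\mathbf Z$ have rows $z_i^\top$, $i\in\mathcal H$. By Assumption 2(c), it has rank $m$, and its $m$-th singular value is at least $c\sqrt{p_1T}$. The definition of $\widehat P$ gives

$$\|\mathbf Z(I-\widehat P)\|_2\le\|(\mathbf Z+\Xi)(I-\widehat P)\|_2+\|\Xi\|_2\le2\|\Xi\|_2 .$$

The two projections have equal rank, so $\|\widehat P-P\|_2=\|P(I-\widehat P)\|_2\le C\delta_0$.

For small $\delta_0$, the map $\widehat J=\widehat PJ$ is thus an isomorphism onto the range of $\widehat P$. It has a bounded inverse and differs from $J$ by at most $C\delta_0$ in operator norm. Moreover,

$$\widehat z_i=\widehat Jx_i+\widehat P\xi_i,\qquad\|\widehat P\xi_i\|_T\le C\delta_i,\qquad\frac1{p_1}\sum_{i\in\mathcal H}\|\widehat P\xi_i\|_T^2\le m\delta_0^2. \tag{5.5}$$

For large $M_1$, the map $\widehat J\Psi$ and the true loadings are feasible in Step 2. By (5.5), the map

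$$\Phi(\beta,\alpha)=\widehat J^{-1}\{\widehat Q(\beta)+\widehat G\alpha\}=Q(\beta)+G\alpha$$

and the fitted points satisfy the hypotheses of Lemma 5.1 with $\varepsilon\le C\delta_0$. Let $H$ be given by that lemma.

For any asset $i$, consider $\beta=H^{-1}b_i$ and $\alpha=G_2^{-1}\{a_i+\mathbf R(b_i)-Q_2(\beta)\}$. These vectors are bounded by a constant that does not depend on $M_2$, so they are feasible in Step 3 for large $M_2$. They satisfy $|\Phi(\beta,\alpha)-x_i|\le C\delta_0$.

Optimality in Step 3 and (5.5) now give $|\Phi(\widehat b_i,\widehat a_i)-x_i|\le C\delta_i$. Taking the first $k$ coordinates and using the lemma again,

$$|\mathbf S(H\widehat b_i)-\mathbf S(b_i)|\le C\delta_i.$$

The definition of $\omega$ yields (4.1).

By polarization, $\widetilde\Theta_{ij}$ is within $C\delta_0$ of $J(\mathbf S(H\widehat b_i,H\widehat b_j),x)$ for some $x\in\mathbb R^s$. On the other hand, $\Theta_{ij}=J(\mathbf S(b_i,b_j),\mathbf R(b_i,b_j))$. The last $s$ coordinates are mapped by $J$ into $\mathcal G$. Hence (4.2) follows from (4.1), since the loadings, their estimates and $\omega(b_i)$ are bounded above. ■

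**Proof of Theorem 4.2.** At almost every $b_0$, the Jacobian of $\mathbf S$ has its maximal rank. Fix such a point.

First suppose that this rank is less than $r$. By the analytic constant rank theorem, there are local coordinates $x_1,\dots,x_r$, centered at $b_0$, in which $\mathbf S$ does not depend on $x_r$. Take $\mathbf S'=\mathbf S$, and let $\varphi$ replace $x_r$ by $x_r+\theta x_r^2$ for a small $\theta\ne0$. This map is not linear in $b$, because its derivative at $b_0$ is the identity and it is not the identity.

Otherwise $k=r$ and $\mathbf S$ is locally invertible. The maps $\mathbf S\circ H$ form a set of dimension at most $r^2$ in a space of dimension $r^2(r+1)/2>r^2$. Choose $\mathbf S'$ outside this set and arbitrarily close to $\mathbf S$. The implicit function theorem defines $\varphi=(\mathbf S')^{-1}\circ\mathbf S$ on a fixed ball about $b_0$.

In both cases, $\varphi$ is an analytic local diffeomorphism on a ball $U$, it is close to the identity, and $\mathbf S'\circ\varphi=\mathbf S$.

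Suppose that $\mathbf S'(\varphi(b),\varphi(b'))=\mathbf S(b,b')$ throughout $U^2$. Choose a basis $b^{(1)},\dots,b^{(r)}$ in $U$ whose image under $\varphi$ is also a basis. Define $H$ by $H\varphi(b^{(l)})=b^{(l)}$. Bilinearity gives $\mathbf S'=\mathbf S\circ H$, and then $\mathbf S(H\varphi(b)-b,b^{(l)})=0$ for all $l$ and all $b\in U$. As there is no common null vector, $\varphi=H^{-1}$. This contradicts the construction in either case.

The identity with the opposite sign fails at $b=b'$ whenever $\mathbf S(b)\ne0$. An analytic function that is not identically zero vanishes only on a null set, which completes the proof. ■

**Proof of Theorem 4.3.** By Proposition 3.1(a) and a union bound, $|e_{it}|\le C\sqrt L\,n_i^{-1/4}$ for all $i,t$, except with probability $C/p$. Write $e_i$ and $u_i$ for the paths of asset $i$. The usual net argument, applied conditionally under Assumption 3(d), gives, except with probability $C/p$,

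$$\|(u_{it})_{i\in\mathcal H,\,t\le T}\|_2\le C\sigma_u(\sqrt{p_1}+\sqrt T+\sqrt L),$$

$$\max_i|u_i|\le C\sigma_u(\sqrt T+\sqrt L),\qquad\max_i|Pu_i|\le C\sigma_u\sqrt L .$$

Consequently $\|\xi_i\|_T\le C$, and

$$\delta_0\le C\varpi_0,\qquad\delta_i\le C(\varpi_0+\varpi_i). \tag{5.6}$$

In the setting of (4.4), apply Proposition 3.1(b) to an $\mathcal F_0$-measurable orthonormal basis of the range of $P$. This bounds $\|Pe_i\|_T$ by a multiple of (4.4), so (5.6) remains valid. In both settings, $\delta_i\le C\varpi_0$ for $i\in\mathcal H$.

Apply Theorem 4.1, and put $\check b_i=\zeta_iH\widehat b_i$, with $\widehat b_i$ as in Step 3. Define $\check\chi_i$ from $\check b_i$. Assumption 3(a) gives $|\check b_i-b_i|\le C\delta_i$. By (5.5),

$$\widehat z_{it}=\check b_i^\top C_t\check b_i+a_i^\top g_t+\mathrm{rem}_{it},\qquad\|\mathrm{rem}_i\|_T\le C\delta_i .$$

For small $\varpi_0$, Assumption 3(c) gives

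$$\operatorname{Cov}_{\mathcal A}(\check\chi,\check\chi)\succeq I/(2\kappa),\qquad\|\operatorname{Cov}_{\mathcal A}(\check\chi,a)\|_2\le C\varpi_0.$$

Let $\check C_t$ be the least squares coefficient in Step 4 with $\check b_i$ in place of $\widehat b_i$. Up to a fixed linear identification, $\check C_t-C_t$ equals

$$\operatorname{Cov}_{\mathcal A}(\check\chi,\check\chi)^{-1}\big\{\operatorname{Cov}_{\mathcal A}(\check\chi,a)g_t+\operatorname{Cov}_{\mathcal A}(\check\chi,\mathrm{rem}_{\cdot t})\big\}.$$

Its root mean square over $t$ is therefore at most $C\varpi_0$.

The actual coefficient in Step 4 is $H^\top\check C_tH$. Taking its positive part cannot increase its Frobenius distance from the positive semi-definite matrix $H^\top C_tH$. Hence

$$\big\|(\zeta_i\zeta_j\widehat b_i^\top\widehat C_t\widehat b_j)_t-\Theta_{ij}\big\|_T\le C(\varpi_0+\varpi_i+\varpi_j).$$

Take $j=1$. By Assumption 3(b) and the smallness of the $\varpi_i$, the sum $\sum_t\widehat b_i^\top\widehat C_t\widehat b_1$ has sign $\zeta_i\zeta_1$. So Step 5 multiplies $\widehat b_i$ by $\zeta_i\zeta_1$, and (4.3) follows. ■

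**Proof of Theorem 4.4.** We use standard testing arguments. For earlier $n^{-1/4}$ lower bounds, see Gloter and Jacod (2001) and Tao et al. (2013).

(a) For each $i\in\mathcal L$, form an alternative by replacing $b_i$ with $(1+\theta)b_i$, where $0<\theta\le1$. It belongs to $\mathcal P(0)$, because $\mathcal H$ is unchanged and $\omega((1+\theta)b_i)=(1+\theta)\omega(b_i)$. By Assumption 3(b), these $p_2$ alternatives and the original model are pairwise separated by at least $\theta/\kappa$ in the loss metric.

Let $\mathbf K$ be the covariance matrix of a standard Brownian motion at all trading times of asset $i$. Given $F$, the assets are independent, and the alternative changes only the mean of asset $i$. The conditional covariance matrix of its observations is at least $(\mathbf K+I)/\kappa$. The shift in the mean has second moment matrix at most $\theta^2\kappa\mathbf K$. The Kullback–Leibler divergence is therefore at most $C\theta^2\operatorname{tr}\{\mathbf K(\mathbf K+I)^{-1}\}$.

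Split the Brownian motion into its linear interpolation on a grid of mesh $1/\lceil\sqrt{n_i}\rceil$ and the independent remainder. This gives $\mathbf K=\mathbf K_1+\mathbf K_2$, where $\operatorname{rank}\mathbf K_1$ and $\operatorname{tr}\mathbf K_2$ are at most $CT\sqrt{n_i}$. Thus

$$\operatorname{tr}\{\mathbf K(\mathbf K+I)^{-1}\}\le\operatorname{rank}\mathbf K_1+\operatorname{tr}\mathbf K_2\le CT\sqrt{n_{\mathcal L}} .$$

With $\theta=c\sqrt{\log p_2/T}\,n_{\mathcal L}^{-1/4}$, each divergence is at most $(\log p_2)/10$. Fano's inequality in the form of Tsybakov (2009, Theorem 2.5) then shows that every estimator errs by at least half the separation, under one of these models, with probability bounded away from zero.

(b) In period $t$, add $u_{it}$ to the spot idiosyncratic variance of asset $i$. Take the $u_{it}$ i.i.d. and $\mathcal F_0$-measurable, with density $\sigma_u^{-1}\cos^2\{\pi x/(2\sigma_u)\}$ on $[-\sigma_u,\sigma_u]$. Hoeffding's lemma gives Assumption 3(d).

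The square root of this density has a derivative with squared $L^2$ norm $\pi^2/(4\sigma_u^2)$. So shifting the diagonals by an array $(x_{it})$ moves their law by at most $C\sum x_{it}^2/\sigma_u^2$ in squared Hellinger distance.

First use one alternative from (a), with $\theta=c\sigma_u/\sqrt T$. For small $c$, both models belong to $\mathcal P(\sigma_u)$, and their total variation distance is at most $1/2$. Every estimator then has $\ell\ge\theta/(2\kappa)$ with probability at least $1/4$ under one of them.

Next, for $v\in\{0,1\}^T$, add $\theta v_tS_1$ to the spot factor covariance in period $t$, with $\theta=c\sigma_u/\sqrt p$. For small $c$, these models belong to $\mathcal P(\sigma_u)$. Two of them that differ in one coordinate are within total variation distance $1/2$. Under the uniform prior, any guess of $v_t$ is thus wrong with probability at least $1/4$. It follows that at least $T/8$ guesses are wrong with probability at least $1/8$.

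By Assumption 2(c), some $i\in\mathcal H$ has $|b_i^\top S_1b_i|\ge c$. Guess $v_t$ by rounding $\widehat\Theta_{ii,t}$ to the nearer of its two possible values. Each wrong guess implies an error of at least $c\theta$ in that period. Hence $\ell\ge c\theta$ with probability at least $1/8$ under some $v$. The larger of the two lower bounds proves (b). ■
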